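\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EIG}{J_{\mathrm{EIG}}}
\newcommand{\Jm}{J_{\mathrm{match}}}
\newcommand{\Ji}{J_{\mathrm{inst}}}

\title{Entropy-Matched Gaussian Tilting and the Limits of Data-Independent Posteriors in Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study surrogates of the expected information gain (EIG) in which each posterior in the chain rule is replaced by one distribution, computed from the preceding design decisions and not from the data. De Montella and Sager showed that keeping the prior loses at most a factor $K$ with $K$ measurements, and that a Fisher-driven Gaussian tilt is exact for linear--Gaussian models with binary sampling weights. We ask how far these guarantees extend, for Gaussian priors and scalar observations with independent additive noise.

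For linear models, we construct a tilt that removes at each stage exactly as much entropy as it credits to that stage. It approximates the EIG within an absolute constant for all unimodal noise densities, in every dimension and for every design, whereas the Fisher-driven tilt can lose a factor $K^{1-o(1)}$. For Gaussian noise with Bernoulli sampling the factor is $2$, and no Gaussian tilt updated from its current covariance and the current stage does better. Neither unimodality nor linearity can be dropped. The factor $K$ is optimal among all Gaussian tilts if the noise may be multimodal, and among all surrogates of the above form if the observation maps may be nonlinear.
\end{abstract}

\section{Introduction}

Bayesian optimal experimental design ranks experiments by what they are expected to reveal about an unknown parameter. Its standard criterion is the expected information gain (EIG), the mutual information between the parameter and the data~\cite{Lindley,Huan}. For controlled dynamical systems this criterion is hard to optimize. Adjoint methods need an objective that is accumulated along a deterministic trajectory, as the Fisher information is~\cite{Sager}, while the increments of the EIG depend on a random posterior.

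De Montella and Sager~\cite{dMS} resolve this conflict by substituting a data-independent distribution for that posterior. Substituting the prior gives their instantaneous surrogate, which is within a factor $K$ of the EIG when at most $K$ measurements are taken. Substituting the prior tilted by the accumulated Fisher matrix gives their Gaussian tilting surrogate. It is exact when the prior and noise are Gaussian, the model is linear, and the sampling weights are binary. Their framework is wider than this exactness result: it admits general noise densities and nonlinear maps, and it relaxes the weights to activation probabilities. They also suggest tempering the tilt adaptively. It is therefore natural to ask what the best data-independent posterior can achieve.

Several estimates of the EIG beyond Gaussian noise are known. The expansion of Clarke and Barron~\cite{CB} concerns regular models of fixed dimension with many observations, and the formula of Barbier et al.~\cite{Barbier} concerns large random designs. Logarithmic Sobolev inequalities give one-sided bounds through the Fisher information~\cite{Aras,Li}, which is already infinite for uniform noise. Haussler and Opper~\cite{HO} bound the mutual information from both sides using Hellinger distances, in terms of integrals over the parameter space. For randomly activated Gaussian sensors, Sinopoli et al.~\cite{Sinopoli} bound the expected covariance by a modified Riccati recursion, and Censi~\cite{Censi} argues for intrinsic Riemannian averages of covariances. We know of no earlier covariance recursion that approximates the EIG within a constant factor uniformly in the dimension, the design and the unimodal noise law.

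In this work, we give such a recursion and prove lower bounds that delimit the approach. The prior is Gaussian throughout, and the observations are scalar with independent noise. A \emph{rule} chooses one distribution per stage from the preceding design decisions. Its \emph{distortion} is the ratio of the largest to the smallest value of surrogate divided by EIG. A Gaussian tilt is \emph{recursive} if it is updated from its current covariance and the current stage. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Smallest achievable distortion with a Gaussian prior and an integer budget $K\ge2$.}
\label{tab}
\begin{tabular}{llllll}
\toprule
Maps & Noise & Weights & Rules allowed & Distortion & Reference\\
\midrule
linear & Gaussian & binary & recursive tilts & $1$ & \cite{dMS}\\
linear & Gaussian & in $[0,1]$ & recursive tilts & $2$ & Thms.~\ref{thm:main}, \ref{thm:two}\\
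linear & Gaussian & in $[0,1]$ & Gaussian tilts & in $[25/16,2]$ & Thms.~\ref{thm:main}, \ref{thm:two}\\
linear & unimodal & in $[0,1]$ & recursive tilts & $O(1)$, at least $2$ & Thms.~\ref{thm:main}, \ref{thm:two}\\
linear & arbitrary & binary & Gaussian tilts & $K$ & Thm.~\ref{thm:comb}, \cite{dMS}\\
nonlinear & Gaussian & binary & all rules & $K$ & Thm.~\ref{thm:nonlinear}, \cite{dMS}\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds in the second to fourth rows come from a single rule, which we call entropy matching. Like assumed-density filtering~\cite{Minka}, it keeps a Gaussian approximation at all times, but it matches the expected loss of entropy instead of posterior moments. The fourth row is our main result. It covers uniform, Laplace, Cauchy and contaminated Gaussian noise, and it requires no symmetry, smoothness or boundedness of the density. The true posterior may have many modes in this class. The proof avoids describing it, by comparing each sensor with a Gaussian sensor of random precision.

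The constant that we obtain for unimodal noise is large and has not been optimized. The lower bounds concern the approximation of values in the worst case, and those in Table~\ref{tab} use high signal-to-noise ratios. They do not cover surrogates that average over several distributions per stage, or that choose the distribution after seeing the stage to be evaluated.

Section~\ref{sec:problem} defines the model and the classes of rules. Section~\ref{sec:surrogate} introduces entropy matching, and Section~\ref{sec:error} proves its guarantees. Section~\ref{sec:lower} contains the lower bounds. The one-dimensional estimates are proved in Appendix~\ref{sec:app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model and observation setting}

\paragraph{Observation model}
The parameter $\theta\in\R^{n_\theta}$ has the prior $p_0=\N(m_0,P_0^{-1})$. We list the pairs of a sampling time and a scalar sensor in chronological order and call them stages. Stage $i\in\{1,\dots,M\}$ is a triple $e_i=(h_i,f_i,w_i)$. With probability $w_i\in[0,1]$ it returns
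\[
y_i=h_i(\theta)+\eps_i,
\]
where $\eps_i$ has density $f_i$. Otherwise it returns a symbol marking the sensor as inactive. The parameter, the noises and the activations are mutually independent. An \emph{experiment} is a prior together with a list of stages. It has budget $K$ if $\sum_iw_i\le K$. Fractional weights describe both the relaxation used in~\cite{dMS} and sensors that fail at random.

\paragraph{Dynamical model}
For a controlled differential equation, $h_i(\theta)$ is the sensor output along the trajectory with parameter $\theta$. The control enters our analysis only through these maps. An experiment is \emph{linear} if $h_i(\theta)=a_i^\top\theta$, up to a known offset that we omit. Every sequence $(a_i)$ is produced by the system $\dot x=u(t)^\top\theta$ with a suitable control. Likewise, any finite list of nonlinear maps is produced by $\dot x=\sum_ju_j(t)h_j(\theta)$.

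\paragraph{Noise laws}
Logarithms are natural. For noise $\eps$ with density $f$, define
\[
\psi_f(s)=I(X;X+\eps),\qquad X\sim\N(0,s)\text{ independent of }\eps.
\]
We assume throughout that this function is finite, and write $\psi_i=\psi_{f_i}$. Standard Gaussian noise has $\psi_f(s)=\frac12\log(1+s)$. A density is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to its right.

\subsection{Design objectives}

\paragraph{Expected information gain}
The exact objective is
\[
\EIG=I(\theta;y_{1:M})=\sum_{i=1}^MI(\theta;y_i\mid y_{1:i-1}).
\]
Let $I_q(e)$ be the information that a single stage $e$ provides when $\theta\sim q$. It is concave in $q$ and proportional to the weight of $e$. We use standard properties of mutual information~\cite{CT}, and in particular
\begin{equation}\label{eq:sub}
I(\theta;U\mid V,W)\le I(\theta;U\mid W)
\qquad\text{if $U$ is independent of $(V,W)$ given $\theta$.}
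\end{equation}
Splitting a Gaussian variable into two independent summands and conditioning on one of them shows, by~\eqref{eq:sub}, that $\psi_f$ is nondecreasing. If $g$ is an auxiliary observation, independent of $y_{1:M}$ given $\theta$, then~\eqref{eq:sub} and the chain rule give
\begin{equation}\label{eq:side}
\EIG\le I(\theta;g,y_{1:M})\le I(\theta;g)+\sum_{i=1}^MI(\theta;y_i\mid g).
\end{equation}

\paragraph{Data-independent posteriors}
A \emph{rule} assigns a probability measure $q_i$ to each prior and each list $e_1,\dots,e_i$, with $q_0=p_0$. Its surrogate is
\begin{equation}\label{eq:J}
J=\sum_{i=1}^MI_{q_{i-1}}(e_i).
\end{equation}
No regularity or computational restriction is imposed. We distinguish two subclasses.
\begin{itemize}
\item A \emph{Gaussian tilting rule} has $q_i=\N(m_0,P_i^{-1})$ with $P_i\succeq P_0$.
\item Such a rule is \emph{recursive} if $P_i=\Gamma_i(P_{i-1},e_i)$, where the maps $\Gamma_i$ do not depend on the prior and satisfy $\Gamma_i(P,e)\succeq P$, with equality when $e$ has weight zero.
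\end{itemize}
On a linear experiment, a Gaussian tilting rule gives
\begin{equation}\label{eq:Jlin}
J=\sum_{i=1}^Mw_i\psi_i(s_i),\qquad s_i=a_i^\top P_{i-1}^{-1}a_i.
\end{equation}
With one sensor per sampling time, both surrogates of~\cite{dMS} are recursive. The instantaneous surrogate $\Ji$ has $P_i=P_0$. The Fisher-driven tilt has $P_i=P_{i-1}+w_ia_ia_i^\top/R_i$, where $R_i$ is the noise variance. Tempering this increment by any nonnegative function of $P_{i-1}$ and $e_i$ again gives a recursive rule.

\paragraph{Distortion}
For a rule and a class of experiments, set
\[
\alpha=\inf\frac{J}{\EIG},\qquad\beta=\sup\frac{J}{\EIG},
\]
over the experiments of the class with $0<\EIG<\infty$. The \emph{distortion} is $\beta/\alpha$, and is infinite if $\alpha=0$. A maximizer of $J$ over any set of designs in the class attains at least the fraction $\alpha/\beta$ of the optimal EIG. All our classes contain one-stage experiments, so $\alpha\le1\le\beta$. For binary weights and budget $K$, \cite[Proposition~1]{dMS} states that
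\begin{equation}\label{eq:inst}
\EIG\le\Ji\le K\,\EIG.
\end{equation}

\section{An adjoint-compatible surrogate by entropy matching}\label{sec:surrogate}

Consider a linear experiment, and discard the stages with $a_i=0$ or $w_i=0$. Formula~\eqref{eq:Jlin} credits stage $i$ with the information $w_i\psi_i(s_i)$. We contract $q_{i-1}$ in the observed direction until its entropy has fallen by this amount:
\begin{equation}\label{eq:match}
j_i=w_i\psi_i(s_i),\qquad
c_i=\frac{e^{2j_i}-1}{s_i},\qquad
P_i=P_{i-1}+c_ia_ia_i^\top.
\end{equation}
This is a recursive rule. Since $\det P_i=(1+c_is_i)\det P_{i-1}$, its surrogate is
\begin{equation}\label{eq:Jm}
\Jm=\sum_{i=1}^Mj_i=\tfrac12\log\det\bigl(P_0^{-1}P_M\bigr).
\end{equation}
In terms of $\Sigma_i=P_i^{-1}$, the update is the Riccati step
\[
\Sigma_i=\Sigma_{i-1}-\frac{1-e^{-2w_i\psi_i(s_i)}}{s_i}\,\Sigma_{i-1}a_ia_i^\top\Sigma_{i-1}.
\]
It uses as many states as the Fisher matrix. Each stage costs $O(n_\theta^2)$ operations and one evaluation of the scalar function $\psi_i$. The step is differentiable wherever $s_i>0$ and $\psi_i$ is differentiable, so gradients follow from a discrete adjoint sweep. Neither parameter particles nor an enumeration of sensor configurations is needed.

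\begin{remark}[Gaussian noise]
For standard Gaussian noise, $1+c_is_i=(1+s_i)^{w_i}$. Thus $P_i$ is the weighted matrix geometric mean of $P_{i-1}$ and $P_{i-1}+a_ia_i^\top$. The tilt of~\cite{dMS} takes the arithmetic mean of these matrices, and the recursion of~\cite{Sinopoli} takes the arithmetic mean of their inverses. All three agree at binary weights.
\end{remark}

\section{Error Analysis of the Entropy-Matched Surrogate}\label{sec:error}

This section compares $\Jm$ with the EIG. One inequality holds for every noise law. We prove the reverse inequality first for Gaussian noise, and then for unimodal noise by a reduction to Gaussian sensors of random precision.

\begin{theorem}[Guarantees for entropy matching]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every linear experiment with a Gaussian prior and weights in $[0,1]$.
\begin{enumerate}
\item For arbitrary noise densities, $\EIG\le2\Jm$.
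\item If all noise densities are Gaussian, then $\Jm\le\EIG$, with equality for binary weights.
\item If all noise densities are unimodal, then $\Jm\le C\,\EIG$.
\end{enumerate}
\end{theorem}

The proofs use the virtual observations
\[
g_i=\sqrt{c_i}\,a_i^\top\theta+Z_i,
\]
where the $Z_i$ are fresh standard Gaussian variables. Given $g_{1:i}$, the parameter is Gaussian with precision $P_i$. Hence $I(\theta;g_{1:M})=\Jm$.

\subsection{Arbitrary noise and Gaussian noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
\textit{1.} Apply~\eqref{eq:side} with $g=g_{1:M}$. Since $P_M\succeq P_{i-1}$ and $\psi_i$ is nondecreasing,
\[
\EIG\le\Jm+\sum_iw_i\psi_i(a_i^\top P_M^{-1}a_i)\le2\Jm.
\]

\textit{2.} Shift and rescale the observations so that the noise is standard. Let $\eta_i\in\{0,1\}$ be the activations, and put
\[
Q_i=P_i+\sum_{k>i}\eta_ka_ka_k^\top,\qquad D_i=\tfrac12\E\log\det(P_0^{-1}Q_i).
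\]
Then $D_0=\EIG$ and $D_M=\Jm$. The variable $\sigma=a_i^\top(P_{i-1}+\sum_{k>i}\eta_ka_ka_k^\top)^{-1}a_i$ lies in $[0,s_i]$ and is independent of $\eta_i$. Therefore
\[
D_{i-1}-D_i=\tfrac12\E\bigl[w_i\log(1+\sigma)-\log(1+c_i\sigma)\bigr].
\]
The concave function $(1+s)^{w_i}$ agrees with $1+c_is$ at $s=0$ and $s=s_i$, so it dominates it in between. Thus $D_{i-1}\ge D_i$, with equality if $w_i\in\{0,1\}$.
\end{proof}

\begin{remark}[Relation to the prophet inequality]
Take $n_\theta=1$, $P_0=1$, standard Gaussian noise and $a_i=e^{tx_i}$ with $x_i\ge0$. As $t\to\infty$, we have $\EIG/t\to\E\max_i\eta_ix_i$ and $\Jm/t\to\ell_M$, where $\ell_0=0$ and $\ell_i=\E\max(\ell_{i-1},\eta_ix_i)$. This is the optimal stopping value of the reversed sequence. Parts 1 and 2 thus extend the prophet inequality~\cite{KS} for two-point variables to log-determinants. The bound~\eqref{eq:side} plays the role of the classical split of a maximum into a threshold and the excesses over it~\cite{SC}.
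\end{remark}

\subsection{Unimodal noise}

The next lemma replaces a unimodal sensor by a Gaussian sensor whose precision is random and observed. The replacement retains a fixed fraction of the information at one prescribed Gaussian input. Under any additional knowledge $W$, it is dominated by a multiple of the original sensor, up to a small remainder. The proof is in Appendix~\ref{sec:app}.

\begin{lemma}[Replacement by a random precision]\label{lem:proxy}
There is an absolute constant $c_*>0$ with the following property. For every unimodal density $f$ and every $s>0$, there is a random variable $\Lambda\ge0$ with finitely many values such that
\begin{align}
c_*\,\psi_f(s)&\le I(X;V)\le\psi_f(s),\label{eq:pa}\\
I(X;V\mid W)&\le144\,I(X;Y\mid W)+\tfrac14I(X;V).\label{eq:pb}
\end{align}
Here $(X,W)$ is any pair in which $X$ is Gaussian with variance $s$, and
\[
Y=X+\eps,\qquad V=(\Lambda,\sqrt\Lambda\,X+Z),
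\]
where $\eps\sim f$, $Z\sim\N(0,1)$, $\Lambda$ and $(X,W)$ are independent.
\end{lemma}

The lemma applies to a Gaussian input, which the true posterior is not. We therefore apply it conditionally on the virtual observations, and treat the true past data as part of $W$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $\Lambda_i$ be the variable given by Lemma~\ref{lem:proxy} for $(f_i,s_i)$, multiplied by an independent Bernoulli variable with mean $w_i$. Using fresh randomness at every stage, define
\[
v_i=(\Lambda_i,\sqrt{\Lambda_i}\,a_i^\top\theta+Z_i'),\qquad
\tau_i=\tfrac12\E\log(1+\Lambda_is_i),
\]
with $Z_i'\sim\N(0,1)$. By~\eqref{eq:pa}, $c_*j_i\le\tau_i\le j_i$. All the observations $y_i$, $g_i$ and $v_i$ are independent given $\theta$. Write $O_i=(g_{1:i},v_{1:i})$ and
\[
A=\sum_iI(\theta;v_i\mid O_{i-1}),\qquad
B=\sum_iI(\theta;g_i\mid O_{i-1}),\qquad
\tau=\sum_i\tau_i.
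\]
We bound $A$ from both sides.

\medskip
\noindent\textit{1. Lower bound on $A$.}
Given $O_{i-1}$, the parameter is Gaussian with precision $P_{i-1}+\sum_{k<i}\Lambda_ka_ka_k^\top$. The conditional variance $\sigma_i$ of $a_i^\top\theta$ is thus at most $s_i$ and independent of $\Lambda_i$. The function $s\mapsto\exp\E\log(1+\Lambda_is)$ is a weighted geometric mean of affine functions, hence concave. On $[0,s_i]$ it dominates its chord $1+\tilde c_is$, where
\[
\tilde c_i=(e^{2\tau_i}-1)/s_i\le c_i.
\]
The ratio $(1+cs_i)/(1+c\sigma_i)$ is nondecreasing in $c$. Consequently,
\begin{align*}
I(\theta;v_i\mid O_{i-1})
&\ge\tfrac12\E\log(1+\tilde c_i\sigma_i)
=\tau_i-\tfrac12\E\log\frac{1+\tilde c_is_i}{1+\tilde c_i\sigma_i}\\
&\ge\tau_i-\tfrac12\E\log\frac{1+c_is_i}{1+c_i\sigma_i}
=\tau_i-j_i+I(\theta;g_i\mid O_{i-1}).
\end{align*}
Summing gives $A-B\ge\tau-\Jm$. By the chain rule and~\eqref{eq:sub}, we also have $A+B\ge I(\theta;O_M)\ge\Jm$. Adding these inequalities yields
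\begin{equation}\label{eq:Alow}
A\ge\tau/2.
\end{equation}

\noindent\textit{2. Upper bound on $A$.}
Write $y=y_{1:M}$. Since $v_i$ is independent of $y$ given $(\theta,O_{i-1})$,
\[
I(\theta;v_i\mid O_{i-1})=I(y;v_i\mid O_{i-1})+I(\theta;v_i\mid y,O_{i-1}).
\]
The first terms on the right sum to at most $I(y;O_M)$, and $I(y;O_M)\le I(y;\theta)=\EIG$ by data processing.

For the second term, condition on $g_{1:i-1}$. Then $X=a_i^\top\theta$ is Gaussian with variance $s_i$. Apply~\eqref{eq:pb} with $W=(y_{1:i-1},v_{1:i-1})$, multiply by $w_i$, and average over $g_{1:i-1}$. Using~\eqref{eq:sub} before and after this step, we obtain
\begin{align*}
I(\theta;v_i\mid y,O_{i-1})
&\le I(\theta;v_i\mid y_{1:i-1},O_{i-1})\\
&\le144\,I(\theta;y_i\mid y_{1:i-1},O_{i-1})+\tau_i/4\\
&\le144\,I(\theta;y_i\mid y_{1:i-1})+\tau_i/4.
\end{align*}
Hence $A\le145\,\EIG+\tau/4$. Together with~\eqref{eq:Alow}, this gives $c_*\Jm\le\tau\le580\,\EIG$.
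\end{proof}

\section{Lower Bounds for Data-Independent Posteriors}\label{sec:lower}

We now show that Theorem~\ref{thm:main} fails for the Fisher-driven tilt, that its factor $2$ is optimal for recursive rules, and that it needs both unimodality and linearity. All examples have a scalar parameter and one sensor per sampling time. The prior is $\N(0,1)$ unless stated otherwise.

\subsection{Tilts with a fixed increment}

When one measurement is repeated, the Fisher-driven tilt adds the same precision each time, and so does any constant tempering of it. The next result rules out a constant-factor guarantee, whatever the size of this increment.

\begin{proposition}[Polynomial loss of fixed increments]\label{prop:fixed}
Fix $\gamma\in(0,1]$ and $\lambda\ge0$. Consider $K\ge2$ measurements $y_i=\theta+\eps_i$ with the unimodal noise density $f(z)=\frac\gamma2|z|^{\gamma-1}$ on $[-1,1]$. A Gaussian tilting rule with $P_i=1+\lambda i$ on this experiment satisfies
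\[
\frac{J}{\EIG}\ge c(\gamma,\lambda)\,\frac{K^{1-\gamma/2}}{\log K},\qquad c(\gamma,\lambda)>0.
\]
\end{proposition}

\begin{proof}
We first show that $\psi_f(t^2)$ lies between two positive multiples of $t^\gamma$ for $0<t\le1$. Let $\omega(t)=\int(\sqrt{f(z)}-\sqrt{f(z-t)})^2dz$. By symmetry and unimodality,
\[
\omega(t)\le\int|f(z)-f(z-t)|\,dz=2\,\Prob(|\eps|\le t/2)\le2t^\gamma.
\]
If $\gamma=1$, then $\omega(t)=t$. If $\gamma<1$, then $f(z-t)\le3^{\gamma-1}f(z)$ on $(0,t/4)$, so that $\omega(t)\ge\frac12(1-3^{(\gamma-1)/2})^2(t/4)^\gamma$.

Apply Lemma~\ref{lem:hell} of the appendix to the noise $\eps/t$. Its first two parts bound $\psi_f(t^2)$ below by a multiple of $\omega(t)$. In the third part, $\kappa(\eps/t)=\frac\gamma2|\eps/t|^{\gamma-1}$, whence $S\le\E\log_+(t/|\eps|)=t^\gamma/\gamma$. This proves the claim.

It follows that $J\ge K\psi_f(1/(1+\lambda K))$ is at least a multiple of $K^{1-\gamma/2}$. Now use~\eqref{eq:side} with a Gaussian observation that leaves the posterior variance $s=K^{-2/\gamma}$. This gives $\EIG\le\frac12\log(1/s)+K\psi_f(s)\le\gamma^{-1}\log K+O(1)$.
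\end{proof}

For uniform noise the loss is thus at least of order $\sqrt K/\log K$. Since $\gamma$ can be arbitrarily small, the Fisher-driven tilt has distortion at least $K^{1-o(1)}$ over unimodal noise.

\subsection{Gaussian noise with Bernoulli sampling}

\begin{theorem}[Cost of fractional weights]\label{thm:two}
Consider the linear experiments with arbitrary scalar Gaussian priors, standard Gaussian noise, weights in $[0,1]$ and budget $K\ge2$.
\begin{enumerate}
\item Every recursive Gaussian tilting rule has distortion at least $2$. Entropy matching is therefore optimal among these rules.
\item Every Gaussian tilting rule has distortion at least $25/16$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $[b,w]$ for the stage with $a=\sqrt b$ and weight $w$. Under a Gaussian law of precision $P$, its information is $\frac w2\log(1+b/P)$. We let $L\to\infty$ below, and $O(1)$ denotes terms that stay bounded in this limit.

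\medskip
\noindent\textit{1. Recursive rules.}
Since $\beta\ge1$, we may assume $\alpha>1/2$. Take $w=1/n$, with $n\ge2$ so large that
\[
\zeta:=\frac{1-\alpha}{\alpha(1-w)}\le1.
\]
Let $b=e^{2L}$, and run the rule on $n$ copies of $[b,w]$ from $P_0=1$. Put
\[
\ell_i=\tfrac12\log P_i,\qquad\delta_i=\ell_i-\ell_{i-1}\ge0,\qquad x_i=\tfrac12\log(1+b/P_i).
\]
The surrogate of this experiment is $J_n=w\sum_{i=1}^nx_{i-1}$.

We first show that the rule cannot contract quickly. For each $i$, consider a test experiment with prior precision $P_{i-1}$. It consists of $i-1$ stages of weight zero, followed by $[b,w]$ and $[P_i-P_{i-1},1]$, and it has budget $2$. The rule is recursive, so it evaluates the last stage at precision $P_i$. The surrogate of the test is thus at most $wx_{i-1}+1$. Applying the chain rule with the last stage first shows that its EIG is
\[
\delta_i+wx_i\ge(1-w)\delta_i+wx_{i-1}.
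\]
By the definition of $\alpha$, it follows that $\alpha(1-w)\delta_i\le(1-\alpha)wx_{i-1}+1$. Summing over $i$ gives
\begin{equation}\label{eq:slow}
\ell_n\le\zeta J_n+O(1).
\end{equation}

Slow contraction forces the rule to count information twice. Indeed, every $x_i$ is at least $L-\ell_n$. Thus $J_n\ge L-\ell_n$, and~\eqref{eq:slow} gives $J_n\ge L/(1+\zeta)-O(1)$. Append $[b,1]$ to the $n$ stages. The resulting experiment has budget $2$ and EIG at most $\frac12\log(1+(n+1)b)=L+O(1)$. Its surrogate is
\[
J_n+x_n\ge L+(1-\zeta)J_n-O(1)\ge\frac{2L}{1+\zeta}-O(1).
\]
Hence $\beta\ge2/(1+\zeta)$. Letting $n\to\infty$ yields $\beta\ge2\alpha$.

\medskip
\noindent\textit{2. General Gaussian tilting rules.}
We may assume $\alpha>0$ and $\beta<2$. Choose any $w\in(0,1)$ with $1+w^2>\beta$. Start with $[e^{2L},w]$, and let $\ell=\frac12\log P_1$.

If the second stage is $[e^{2L},1]$, then $J\ge wL+L-\ell$ and $\EIG\le L+O(1)$. Therefore $\ell\ge w(1-w)L-O(1)$. If the second stage is instead $[P_1-1,1]$, then $J\le wL+O(1)$ and $\EIG\ge\ell+w(L-\ell)$. Therefore $1/\alpha\ge1+(1-w)^2$, and
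\[
\frac{1+w^2}{\alpha}\ge(1+w^2)\bigl(1+(1-w)^2\bigr)=1+\bigl(1-w(1-w)\bigr)^2\ge\frac{25}{16}.
\]
Letting $1+w^2$ decrease to $\beta$ completes the proof.
\end{proof}

\subsection{Multimodal noise}

Noise with many narrow peaks reveals fine digits of $\theta$ while hiding the coarse ones. A Gaussian distribution can record the former only by also recording the latter. We use $\Ent$ for both discrete and differential entropy.

\begin{theorem}[Optimality of the factor $K$ for Gaussian tilts]\label{thm:comb}
Consider the linear experiments with prior $\N(0,1)$, binary weights and integer budget $K$, whose noise laws are finite Gaussian mixtures. Every Gaussian tilting rule has distortion at least $K$ on this class. By~\eqref{eq:inst}, the instantaneous surrogate attains this value.
\end{theorem}

\begin{proof}
We may assume $\alpha>0$ and $\beta<\infty$. For $L\ge0$ and an integer $n\ge1$, let $e$ be the measurement
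\[
y=\theta+(B+e^{-L}Z)/n,
\]
where $B$ is uniform on $\{0,\dots,n-1\}$ and $Z\sim\N(0,1)$. Let $f$ be its noise density.

\medskip
\noindent\textit{1. One measurement is informative at all variances $s\ge n^{-2}$.}
For an independent $G\sim\N(0,1)$, the density of $B+G$ is at most $2/n$. Hence, for $s\ge n^{-2}$,
\begin{equation}\label{eq:one}
\psi_f(s)\ge\Ent(B+G)-\Ent(B+e^{-L}Z)\ge\log\tfrac n2-\log n-\Ent(e^{-L}Z)\ge L-3.
\end{equation}

\noindent\textit{2. Repetition adds little.}
Write $n\theta=N+U$ with $N\in\mathbb Z$ and $U\in[0,1)$. For $K$ copies of $e$,
\[
ny_i=(N+B_i)+(U+e^{-L}Z_i).
\]
The second summands together carry at most $\frac12\log(1+Ke^{2L})$ information about $\theta$. Each first summand carries
\[
\Ent(N+B_i)-\log n\le\Ent\bigl(\lfloor(N+B_i)/n\rfloor\bigr),
\]
because the residue modulo $n$ has entropy at most $\log n$. The integer on the right is at most $|\theta|+2$ in absolute value, so its entropy is bounded by an absolute constant. By data processing and~\eqref{eq:sub}, up to $K$ copies of $e$ have EIG at most $L+C_K$, where $C_K$ depends on neither $L$ nor $n$.

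\medskip
\noindent\textit{3. The rule cannot reach the variance $n^{-2}$.}
Let $P_i$ be the precision chosen after $i<K$ copies of $e$. Append a measurement with standard Gaussian noise and $a^2=P_i-1$. The resulting experiment has surrogate at most $\beta(L+C_K)+1$ and EIG at least $\frac12\log P_i$. Thus
\[
\tfrac12\log P_i\le\bigl(\beta(L+C_K)+1\bigr)/\alpha.
\]
The right side does not depend on $n$. Choose $n$ so that $\log n$ exceeds it. Then~\eqref{eq:one} applies at each of the $K$ copies of $e$, and $\beta\ge K(L-3)/(L+C_K)$. Letting $L\to\infty$ gives $\beta\ge K$, while $\alpha\le1$.
\end{proof}

\subsection{Nonlinear observation maps}

For nonlinear maps, the conclusion holds for every rule, Gaussian or not. Moreover, after normalization, no rule gives a tighter upper bound on the EIG than $\Ji$ on even one experiment.

\begin{theorem}[Optimality of the instantaneous surrogate]\label{thm:nonlinear}
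Consider the experiments with prior $\N(0,1)$, standard Gaussian noise, bounded smooth observation maps, binary weights and integer budget $K$. If a rule satisfies $J\ge\alpha\EIG$ on this class for some $\alpha>0$, then it satisfies $J\ge\alpha\Ji$ on this class. Consequently, every rule has distortion at least $K$, and $\Ji$ attains this value.
\end{theorem}

\begin{proof}
Fix a list of stages with at most $K-1$ measurements, and let $q$ be the distribution that the rule chooses after it. Let $A$ be a bounded open interval, and let $A'\subset A$ be a compact interval of positive length. Choose a smooth $\chi$, supported in $A$, with $\chi(\theta)=\theta$ on $A'$. Append the measurement $e$ with observation map $t\chi$, and let $t\to\infty$.

Conditioning on whether $\theta\in A$ gives
\[
I_q(e)\le\log2+\tfrac12q(A)\log(1+t^2\|\chi\|_\infty^2).
\]
The earlier terms of~\eqref{eq:J} are finite and independent of $t$, so $J\le q(A)\log t+O(1)$. On the other hand, concavity gives
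\[
\EIG\ge I_{p_0}(e)\ge p_0(A')\bigl(\Ent(t\theta\mid\theta\in A')-\Ent(\eps)\bigr)=p_0(A')\log t-O(1).
\]
Hence $q(A)\ge\alpha p_0(A')$, and letting $A'$ increase to $A$ gives $q(A)\ge\alpha p_0(A)$. This inequality passes to open sets, and to Borel sets by outer regularity. Thus $q=\alpha p_0+(1-\alpha)q'$ for a probability measure $q'$. By concavity, $I_q(e')\ge\alpha I_{p_0}(e')$ for every stage $e'$. Summing over the stages of any experiment in the class gives $J\ge\alpha\Ji$.

Finally, take $K$ measurements with the map $t\tanh\theta$. Since $\Ent(\tanh\theta)$ is finite, $\Ji\ge K\log t-O(1)$, while $\EIG\le\frac12\log(1+Kt^2)$. Therefore $\beta\ge\alpha K$. The last assertion follows from~\eqref{eq:inst}.
\end{proof}

\section{Conclusion}

For linear models with a Gaussian prior and scalar sensors, a single deterministic covariance matrix tracks the EIG within an absolute constant under every unimodal noise law. Fixed precision increments cannot achieve this, but entropy matching does. With Gaussian noise and Bernoulli sampling, it attains the optimal factor $2$ among recursive tilts. With multimodal noise no Gaussian tilt improves on the factor $K$ of~\cite{dMS}, and with nonlinear maps no rule of the form~\eqref{eq:J} does.

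Two constants remain undetermined. For Gaussian tilts that may use the whole design history, the optimal distortion under Gaussian noise and Bernoulli sampling lies between $25/16$ and $2$. For unimodal noise, our proof gives a constant of order $10^6$, so the practical accuracy of entropy matching still has to be assessed numerically. It would also be interesting to know how the optimal distortion grows with the number of modes of the noise.

\appendix
\section{Technical Lemmas}\label{sec:app}

We first relate the information of one sensor to Hellinger distances, in the spirit of~\cite{HO}, and then prove Lemma~\ref{lem:proxy}. Let $\varphi$ be the standard Gaussian density and $\log_+=\max(\log,0)$.

\begin{lemma}\label{lem:hell}
Let $\eps$ have a unimodal density $f$ with mode $0$. Define
\[
\omega(t)=\int\bigl(\sqrt{f(z)}-\sqrt{f(z-t)}\bigr)^2dz,\qquad
\kappa(z)=\frac{f(z)}{\Prob(|\eps|\le1)},
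\]
and $S=\E[\log\kappa(\eps)\,\mathbf1\{\log\kappa(\eps)>80\}]$.
\begin{enumerate}
\item If $X$ and $X'$ are independent, identically distributed and independent of $\eps$, then $I(X;X+\eps)\ge\frac12\E\,\omega(X-X')$.
\item For all $t$, $\frac14\min(t^2,1)\,\omega(1)\le\omega(t)\le(1+|t|)^2\omega(1)$.
\item There is an absolute constant $C_0\ge1$ such that $\psi_f(1)\le C_0\,\omega(1)+S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_x=f(\cdot-x)$, and let $p=\E f_X$ be the density of $X+\eps$.

\textit{1.} Relative entropy dominates the squared $L^2$ distance between square roots of densities. In a Hilbert space, the mean minimizes the expected squared distance. Hence
\[
I(X;X+\eps)\ge\E\bigl\|\sqrt{f_X}-\sqrt p\bigr\|_2^2\ge\tfrac12\E\bigl\|\sqrt{f_X}-\sqrt{f_{X'}}\bigr\|_2^2.
\]

\textit{2.} The sets $E_r=\{\sqrt f>r\}$ are nested intervals, and
\[
\omega(t)=2-2\int_0^\infty\!\!\int_0^\infty|E_r\cap(E_{r'}+t)|\,dr\,dr'.
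\]
The overlap of two nested intervals does not increase as one of them is moved further in a fixed direction. Thus the even function $\omega$ is nondecreasing in $|t|$. The triangle inequality gives $\omega(kt)\le k^2\omega(t)$ for positive integers $k$. For the upper bound, use $\omega(t)\le\omega(\lceil|t|\rceil)$. For the lower bound with $0<|t|\le1$, use $\omega(1)\le\omega(kt)$ with $k=\lceil1/|t|\rceil\le2/|t|$. For $|t|>1$ it follows from monotonicity.

\textit{3.} Let $\Phi(a,b)=a\log(a/b)-a+b$. We use the following form of a standard comparison (cf.~\cite{BM}):
\begin{equation}\label{eq:Phi}
\Phi(a,b)\le\bigl(2+\log_+(a/b)\bigr)(\sqrt a-\sqrt b)^2.
\end{equation}
To check it, put $u=\sqrt{a/b}$. The difference between the two sides, divided by $b$, equals $3u^2-4u+1-2u^2\log u$ for $u\le1$, and $3u^2-4u+1-(4u-2)\log u$ for $u\ge1$. Each expression is convex on its range and vanishes at $u=1$ together with its derivative.

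Now let $X\sim\N(0,1)$, so that $p=f*\varphi$. If $|z|\le1$, then $p(z+x)\ge\Prob(|\eps|\le1)\,\varphi(|x|+2)$. If $|z|>1$, then $f\ge f(z)$ on a unit interval with endpoint $z$, so $p(z+x)\ge f(z)\varphi(|x|+1)$. In both cases,
\[
\log_+\frac{f(z)}{p(z+x)}\le\log_+\kappa(z)-\log\varphi(|x|+2).
\]
The logarithm in~\eqref{eq:Phi} vanishes unless $a>b$, and in that case $(\sqrt a-\sqrt b)^2\le a$. Therefore
\begin{align*}
\Phi(f(z),p(z+x))\le{}&\bigl(82-\log\varphi(|x|+2)\bigr)\bigl(\sqrt{f(z)}-\sqrt{p(z+x)}\bigr)^2\\
&+f(z)\log\kappa(z)\,\mathbf1\{\log\kappa(z)>80\}.
\end{align*}
We have $\psi_f(1)=\E\int\Phi(f(z),p(z+X))\,dz$, and $\|\sqrt{f_x}-\sqrt p\|_2^2\le\E\,\omega(x-X')$ by convexity in $p$. Part 2 now gives the claim with
\[
C_0=\E\bigl[\bigl(82-\log\varphi(|X|+2)\bigr)(1+|X-X'|)^2\bigr]<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
By translation and scaling, we may assume that $X\sim\N(0,1)$ and that $f$ has mode $0$. Write $\psi=\psi_f(1)$. It suffices to prove~\eqref{eq:pb} and the lower bound in~\eqref{eq:pa}. Indeed, if $I(X;V)>\psi$, we multiply $\Lambda$ by an independent Bernoulli variable with mean $\psi/I(X;V)$. This reduces $I(X;V)$ to $\psi$ and multiplies $I(X;V\mid W)$ by the same factor, so~\eqref{eq:pb} is preserved.

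We distinguish two cases, according to which term dominates in Lemma~\ref{lem:hell}(3).

\medskip
\noindent\textit{Case 1: $S\le\psi/2$.}
Then $\omega(1)\ge\psi/(2C_0)$. Since $\omega(1)\le2$, we can let $\Lambda=1$ with probability $\omega(1)/2$ and $\Lambda=0$ otherwise. This gives
\[
I(X;V)=\frac{\log2}{4}\,\omega(1)\ge\frac{\log2}{8C_0}\,\psi.
\]
Let $X'$ be a conditionally independent copy of $X$ given $W$, and put $D=X-X'$. Both variables are standard Gaussian, so $\E D^4\le48$. Parts 1 and 2 of Lemma~\ref{lem:hell}, applied conditionally on $W$, give
\[
I(X;Y\mid W)\ge\frac{\omega(1)}8\,\E\min(D^2,1).
\]
The information of a Gaussian sensor with unit precision is at most half the input variance. Since $D^2\le144\min(D^2,1)+D^4/144$, it follows that
\[
I(X;V\mid W)\le\frac{\omega(1)}8\,\E D^2\le144\,I(X;Y\mid W)+\frac{\omega(1)}{24}.
\]
This implies~\eqref{eq:pb}, because $1/24<(\log2)/16$.

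\medskip
\noindent\textit{Case 2: $S>\psi/2$.}
Here the information comes from a tall peak of $f$, and we read the precision off its height. For $k\ge0$, set
\[
L_k=80\cdot2^k,\qquad r_k=e^{-L_k/2},\qquad A_k=\{z:\kappa(z)>r_k^{-2}\},\qquad\pi_k=\Prob(\eps\in A_k).
\]
On $A_k\setminus A_{k+1}$ we have $\log\kappa\le2L_k$. Therefore $\sum_k(\pi_k-\pi_{k+1})L_k\ge S/2>\psi/4$. Fix $n$ such that the terms with $k<n$ already sum to at least $\psi/4$. Put $\nu_k=\pi_k-\pi_{k+1}$ for $k<n$, and $\nu_n=\pi_n$. From now on, all sums run over $0\le k\le n$.

Let $\Lambda=r_k^{-2}$ with probability $\nu_k$, and $\Lambda=0$ with the remaining probability. Then
\begin{equation}\label{eq:IV}
I(X;V)\ge\tfrac12\sum_k\nu_kL_k\ge\psi/8.
\end{equation}
To prove~\eqref{eq:pb}, let $\mu$ be the conditional law of $X$ given $W$, and define
\[
m_k(x)=\mu([x-2r_k,x+2r_k]),\qquad u_k=-\E\log\bigl(m_k(X)+r_k\bigr),
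\]
where the expectation is over $(X,W)$. We compare both sensors with $\sum_k\nu_ku_k$.

\smallskip
\noindent\textit{The original sensor.}
Unimodality gives $\kappa(z)\le1/\min(|z|,1)$, so $A_k\subset[-r_k^2,r_k^2]$. If $z\in A_k$ and $|t|>2r_k$, then $|z+t|>r_k$, and hence $\kappa(z+t)\le1/r_k\le r_k\kappa(z)$. Moreover, $A_k$ is a superlevel set of $f$, so none of its translates has larger probability. Together these facts give
\begin{equation}\label{eq:shift}
\Prob(\eps\in A_k+t)\le\pi_k\bigl(\mathbf1\{|t|\le2r_k\}+r_k\bigr)\qquad\text{for all }t.
\end{equation}
Work conditionally on $W$, and let $Y'=X'+\eps'$ be a copy of $Y$ independent of $X$. For every bounded function $T$, the variational bound of~\cite{NWJ} states that
\[
I(X;Y)\ge\E\,T(X,Y)-\E\bigl[e^{T(X,Y')}-1\bigr].
\]
We choose
\[
T(x,y)=\log\Bigl(1+\sum_k\frac{\mathbf1\{y-x\in A_k\}}{m_k(x)+r_k}\Bigr).
\]
Averaging~\eqref{eq:shift} at $t=x-X'$ gives $\Prob(Y'-x\in A_k)\le\pi_k(m_k(x)+r_k)$. The subtracted term is thus at most $\sum_k\pi_k=\sum_k(k+1)\nu_k$.

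For the first term, note that $T\ge0$. The event that $k$ is the largest index in $\{0,\dots,n\}$ with $\eps\in A_k$ has probability $\nu_k$ and is independent of $(X,W)$. On this event, $T(X,Y)\ge-\log(m_k(X)+r_k)$. Averaging over $W$ yields
\begin{equation}\label{eq:Ylow}
I(X;Y\mid W)\ge\sum_k\nu_k(u_k-k-1).
\end{equation}

\noindent\textit{The replacement sensor.}
Replacing the output density by any other density in the definition of mutual information gives an upper bound. For the observation $X+r_kZ$, conditionally on $W$, we use
\[
\rho(y)=\frac12\int\frac1{r_k}\,\varphi\Bigl(\frac{y-x'}{r_k}\Bigr)\mu(dx')+\frac12\varphi(y).
\]
Since $r_k\le1$, it satisfies
\[
\rho(x+r_kz)\ge\frac{m_k(x)+r_k}{2r_k}\,\varphi(|x|+|z|+2).
\]
After averaging over $W$, the variable $X$ is standard Gaussian, so $\E(|X|+|Z|+2)^2\le16$. It follows that
\[
I(X;X+r_kZ\mid W)\le\E\log\frac{\varphi(Z)/r_k}{\rho(X+r_kZ)}\le u_k+\log2+\frac{15}2\le u_k+9.
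\]

\noindent\textit{Comparison.}
Average the last bound with the weights $\nu_k$, and use~\eqref{eq:Ylow}, the inequality $k+10\le L_k/8$, and~\eqref{eq:IV}:
\[
I(X;V\mid W)\le I(X;Y\mid W)+\sum_k\nu_k(k+10)\le I(X;Y\mid W)+\tfrac14I(X;V).
\]
This proves~\eqref{eq:pb} in the second case. The lemma follows with $c_*=(\log2)/(8C_0)$.
\end{proof}

\end{document}
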